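\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{definition}{Definition}[section]
\newtheorem{lma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\def\Prf{\noindent{\bf Proof: }}
\def\endpf{\hfill$\diamond$}

\begin{document}
\title{The Value of Unilateral Altruism in Network Routing Games\\ with Polynomial Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An atomic player in a routing game can lower his own equilibrium cost by giving weight to the costs of the others. Azad and Musacchio called the factor gained the Value of Unilateral Altruism (VoU). They showed that it is unbounded along a sequence of games whose latencies become arbitrarily steep and whose Price of Anarchy (PoA) diverges. We consider $n$ players and polynomial latencies of degree at most $d$ with nonnegative coefficients, and prove that the VoU is bounded over all networks if and only if $(n-2)(d-3)\le 4$. Beyond this threshold it is unbounded on a fixed graph with a common destination, even with unique equilibria, arbitrarily weak altruism and a PoA arbitrarily close to one. For two players the worst case over all networks is $(\Theta(\sqrt d))^{d}$. For affine latencies it is exactly $1+(n-1)^2/(4n^2)$, and for quadratic latencies its supremum over $n$ is exactly $3/2$.
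\end{abstract}

\section{Introduction}

In a routing game with atomic players, each user controls a non-negligible amount of traffic and splits it among the routes of a shared network \cite{orda}. The equilibria of such games are usually judged by the Price of Anarchy (PoA), which compares their total cost with the optimum. For polynomial latencies with nonnegative coefficients, the PoA is bounded in terms of the degree alone \cite{ccs,rs}.

A bound on the total cost says little about what one user can gain by changing his objective. Azad and Musacchio \cite{am} studied a user who commits to minimizing a weighted average of all users' costs, as in the model of \cite{aae}, while the others remain selfish. They defined the Value of Unilateral Altruism (VoU) as the factor by which his own cost can fall. Their main result is that the VoU is unbounded, for two users and for $n$ users, on a load balancing network with piecewise linear ``elbow'' latencies. In their examples both the slope of the elbow and the PoA tend to infinity. This leaves open whether a large VoU needs steep latencies, whether it needs an inefficient equilibrium, and how large it can be in a fixed class of latencies.

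Much of the work on altruism in congestion games concerns the social cost or the existence of equilibria \cite{ck,cdks,hs}. Kameda and Pourtallier \cite{kp} showed that mutual forwarding can degrade the equilibrium of a load balancing system without bound. Goldberg and Polpinit \cite{gp} bounded the social cost of having a selfish Stackelberg leader on parallel affine links. Wan \cite{wan} showed that, on two parallel links, a user obtains the advantage of a leader by delegating his flow. We know of no earlier upper bound on the VoU.

The closest technical work is that of Harks \cite{harks}, who sharpened a uniqueness result of Altman et al.\ \cite{abjs}. For smooth convex nondecreasing latencies $T$, he proved that the marginal costs of $N\ge2$ users form a monotone operator in every game exactly when $xT''(x)\le(2+\frac{4}{N-1})T'(x)$. He also used this condition to characterize uniqueness of equilibria. For $T(x)=x^d$ the condition reads $(N-1)(d-3)\le4$.

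In this paper we answer the three questions above for polynomials of degree at most $d$ with nonnegative coefficients. Let $V(n,d)$ be the supremum of the VoU over all such games with $n$ users.
\begin{itemize}
\item $V(n,d)$ is finite if and only if $(n-2)(d-3)\le4$. When this fails, the VoU is unbounded on one graph with $3n+1$ nodes. The examples have unique equilibria, work for any prescribed positive amount of altruism, and have a PoA arbitrarily close to $1$. Quartic latencies suffice for seven users, and degree eight suffices for three.
\item $(c\sqrt d)^d\le V(2,d)\le(34\sqrt d)^d$ for an absolute constant $c>0$. Here $d$ bounds the elasticity $xT'(x)/T(x)$. The lower bound obtained in \cite{am} is only linear in the elasticity at the selfish equilibrium.
\item $V(n,1)=1+(n-1)^2/(4n^2)$ and $\sup_nV(n,2)=3/2$. Both values are approached on load balancing networks.
\end{itemize}
Our examples keep the common destination of \cite{am} and let each user take any route. Unlike those of \cite{am}, they have unequal demands, and the two user network grows with $d$.

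The threshold is Harks's condition for the $n-1$ selfish users. Our result is not a statement about multiple equilibria, however. The VoU can be bounded when the $n$ user game fails his condition, and our unbounded examples have unique equilibria.

Section \ref{s:model} gives the model, and Section \ref{s:me} a small example. Section \ref{s:alt} defines the VoU and bounds it from above. Sections \ref{s:two} and \ref{s:n} treat two users and $n$ users, and Section \ref{s:con} concludes. Complete proofs are in the Appendix.

\section{Basic Definitions and System Model}
\label{s:model}

A finite directed network is shared by users $1,\dots,n$, where $n\ge2$. User $i$ splits a demand $r^i>0$ among the routes (simple directed paths) from his source $s_i$ to a common destination $D$. We write $x_l^i$ for his flow on link $l$, $x_l=\sum_ix_l^i$ for the load, and $\bx$ for the profile of all flows.

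\textbf{Latency function:} For an integer $d\ge1$, let $\Pd$ be the set of polynomials of degree at most $d$ with nonnegative coefficients. Each link has a latency $T_l\in\Pd$. A link with $T_l=0$ is called \emph{free}.

\textbf{Load Balancing (LB) Network:} As in \cite{aae,am}, this is a network in which each source $s_i$ has a local link $l_i$ to $D$, and all other links are cross links between sources. Omitting a cross link is equivalent to giving it a prohibitive constant latency.

\textbf{User Cost:} The cost of user $i$ and his marginal cost on link $l$ are
\[
J_i(\bx)=\sum_lx_l^iT_l(x_l),\qquad K_l^i(\bx)=T_l(x_l)+x_l^iT_l'(x_l).
\]
Note that $T_l(x_l)\le K_l^i(\bx)\le(d+1)T_l(x_l)$.

\subsection*{Nash equilibrium}
A \emph{selfish equilibrium} is a profile in which every user $i$ minimizes $J_i$, given the other flows. Since $J_i$ is convex in his own flow, user $i$ does so exactly when every route he uses is shortest for the lengths $K_l^i(\bx)$. Equivalently,
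\begin{equation}\label{e:vi}
\sum_lK_l^i(\bx)\,(y_l^i-x_l^i)\ge0\quad\text{for every feasible flow }\by^i .
\end{equation}

\textbf{Price of Anarchy (PoA):} This is the largest value of $\sum_iJ_i$ at a selfish equilibrium, divided by its minimum over all profiles.

\section{Motivating Example}
\label{s:me}

Take an LB network with two users, demands $r^1=1$ and $r^2=R$, and local latencies $T_{l_1}(x)=x$ and $T_{l_2}(x)=x/(2R)$. The cross link $(s_2,s_1)$ is free, and $(s_1,s_2)$ has latency $9/8$. As $R\to\infty$, the marginal cost of $l_2$ to user 2 tends to $1$, and the cost of the indirect route to user 1 tends to $13/8$.

In this limit, selfish users put flows $3/4$ and $1/8$ on $l_1$. User 1 then pays $\frac34\cdot\frac78+\frac14\cdot\frac{13}8=\frac{17}{16}$. If user 1 cares only about user 2, he stays off $l_2$ and fills his local link. User 2 withdraws from that link, and user 1 pays $1$.

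Altruism thus acts as a commitment that clears other traffic from the altruist's links. We shall see that no affine network with two users gives a factor above $17/16$. At higher degrees the reaction of the other users can be far larger than the move that caused it.

\section{Altruistic Routing Game}
\label{s:alt}

The altruist is always user 1. The other $N=n-1$ users are selfish, and we call them \emph{followers}. A \emph{degree of cooperation} is a probability vector $\alpha=(\alpha_1,\dots,\alpha_n)$. At an \emph{$\alpha$-equilibrium}, user 1 minimizes the perceived cost $\sum_k\alpha_kJ_k$ and each follower $j$ minimizes $J_j$. The perceived cost is convex in the flow of user 1, so equilibria exist \cite{rosen}. His best responses are the flows that use only shortest routes for the lengths
\begin{equation}\label{e:per}
\alpha_1T_l(x_l)+T_l'(x_l)\sum_k\alpha_kx_l^k .
\end{equation}

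\begin{definition}[VoU \cite{am}]
The Value of Unilateral Altruism of user 1 is
\[
VoU=\frac{\min\{J_1(\bx):\bx\text{ is a selfish equilibrium}\}}{\inf\{J_1(\by):\by\text{ is an $\alpha$-equilibrium for some }\alpha\}} .
\]
If user 1 has a free route we set $VoU=1$. We write $V(n,d)$ for the supremum of the VoU over all games with $n$ users and latencies in $\Pd$.
\end{definition}

Call a profile \emph{responsive} if every follower plays a best response in it. Every $\alpha$-equilibrium is responsive, so the next lemma bounds the VoU. It also bounds the gain of a Stackelberg leader.

\begin{lma}\label{l:up}
Let the latencies lie in $\Pd$, with $(n-2)(d-3)\le4$. For every selfish equilibrium $\bx$ and every responsive profile $\by$,
\[
J_1(\bx)\le(34\sqrt d)^d\,J_1(\by).
\]
The factor can be replaced by $1+(n-1)^2/(4n^2)$ if $d=1$, and by $3/2$ if $d=2$.
\end{lma}

The proof adds up the inequalities \eqref{e:vi} and estimates the result link by link, a method familiar from PoA bounds \cite{ccs,rs}. To apply monotonicity, we share the flow of user 1 equally among the followers. The error this causes is controlled by the cost of user 1 alone, however small his demand is. Since only \eqref{e:vi} is used, the lemma also holds with different destinations or restricted routes.

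\section{Two User Game}
\label{s:two}

For $n=2$, Lemma \ref{l:up} applies at every degree. Hence the two user result of \cite{am} cannot be reproduced within any one class $\Pd$, whatever the network. The rate of growth in the lemma is the right one.

\begin{prop}\label{p:two}
There is an absolute constant $c>0$ such that, for all $d\ge1$,
\[
(c\sqrt d)^d\le V(2,d)\le(34\sqrt d)^d .
\]
\end{prop}

For comparison, the elbow of \cite{am} has elasticity $r/\delta$ at the selfish equilibrium, in the notation of that paper. The lower bound derived there is at most $\frac12+\frac{r}{16\delta}$.

In our network user 1 travels along a chain of links that are almost free as long as user 2 stays away. He can leave the chain by exits whose costs increase geometrically. Each exit is a generalized Braess graph in the sense of Roughgarden \cite{rou}, and using it displaces a much larger flow of user 2 onto the chain. We show that every selfish equilibrium uses the most expensive exit. An equally cooperative user takes none of the exits.

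\section{VoU for $n$ Players}
\label{s:n}

With two or more followers, their reactions to one another can amplify the altruist's move. Our main result determines when this amplification is unlimited.

\begin{prop}\label{p:main}
Let $n\ge2$ and $d\ge1$. Then $V(n,d)<\infty$ if and only if $(n-2)(d-3)\le4$.

If $(n-2)(d-3)>4$, there is a graph with $3n+1$ nodes and the following property. For every $\beta\in(0,1]$ and $Z>1$, there are demands and latencies in $\Pd$ such that:
\begin{enumerate}
\item the selfish equilibrium $\bx$ is unique, and so is the $\alpha$-equilibrium $\by$ for every $\alpha$ with $\alpha_1\le1-\beta$;
\item $J_1(\bx)\ge Z\,J_1(\by)>0$ for every such $\alpha$;
\item $PoA\le1+1/Z$.
\end{enumerate}
\end{prop}

The bounded cases are therefore the following.
\begin{center}
\begin{tabular}{l|ccccc}
degree $d$ & $\le3$ & $4$ & $5$ & $6,7$ & $\ge8$\\\hline
$V(n,d)<\infty$ for & all $n$ & $n\le6$ & $n\le4$ & $n\le3$ & $n=2$
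\end{tabular}
\end{center}

The construction places the followers in an LB network in which each local link is replaced by a Braess network. Its owner uses the two steep links in parallel, while visitors use them in series. This realizes, with a common destination, two copies of the extremal direction in \cite[Lemma 2]{harks}. The use of two copies also appears in the network constructions of that paper. We then tune the slopes so that the followers' game is locally strongly monotone, but only barely. A user of very small demand can then drive almost all other traffic off the link on which he depends.

At the two lowest degrees we obtain exact constants.

\begin{prop}\label{p:exact}
For every $n\ge2$, $V(n,1)=1+\frac{(n-1)^2}{4n^2}$. Moreover, $\sup_nV(n,2)=\frac32$. Both statements remain true if only LB networks are allowed.
\end{prop}

The upper bounds are those of Lemma \ref{l:up}. The lower bounds extend the example of Section \ref{s:me}. In the limit the users share one congestible link and have alternatives of constant cost, a type of instance that also appears in \cite{ccs}.

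\section{Concluding Remarks and Perspective}
\label{s:con}

For polynomial latencies with nonnegative coefficients, the size of $(n-2)(d-3)$ decides whether the VoU is bounded. Above the threshold, a large VoU requires neither a growing degree nor an inefficient equilibrium. At or below it, no commitment to a flow gives an unbounded gain. We have not optimized the constants in Proposition \ref{p:two}, and our $c$ is very small. We do not determine the individual finite values $V(n,d)$ for $d\ge2$, or the threshold when all demands are equal.

\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{l:up}}
\Prf
Fix a link with latency $T$. Let $X,Y$ be its loads in $\bx,\by$. Let $u,v$ be the corresponding flows of user 1, and $x_j,y_j$ those of follower $j$. Put
\begin{align*}
W&=vT(X)+u(v-u)T'(X),\\
\Delta&=\sum_j(x_j-y_j)\big[T(X)+x_jT'(X)-T(Y)-y_jT'(Y)\big].
\end{align*}
Apply \eqref{e:vi} to user 1 at $\bx$, and to each follower at both $\bx$ and $\by$. This gives
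\begin{equation}\label{e:base}
J_1(\bx)\le\sum_lW_l,\qquad\sum_l\Delta_l\le0 .
\end{equation}
The inequalities that we sum over links below are linear in $T$. It is therefore enough to prove them for $T(x)=x^p$, $0\le p\le d$.

\step{1) Monotonicity.}
The map $z\mapsto(T(X)+z_jT'(X))_j$, with $X=\sum_jz_j$, is monotone on $\mathbb R_+^N$. This is contained in \cite[Theorem 1]{harks}, and we include the short argument. It is clear if $p=0$ or $N=1$. Otherwise, for $X>0$, the quadratic form of the Jacobian at a vector $\xi$ with $s=\sum_j\xi_j$ is
\[
pX^{p-1}\Big[|\xi|^2+s^2+(p-1)s\sum_j\frac{z_j}{X}\xi_j\Big].
\]
The bracket is affine in $z/X$, so we may take $z/X$ to be the first unit vector. Let $m=N-1$. Since $|\xi|^2\ge\xi_1^2+(s-\xi_1)^2/m$, the bracket is at least
\[
(1+1/m)(\xi_1^2+s^2)+(p-1-2/m)\,\xi_1s .
\]
This is nonnegative because $1\le p\le3+4/m$.

\step{2) General degree.}
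Let $\tilde x_j=x_j+u/N$ and $\tilde y_j=y_j+v/N$. These flows sum to $X$ and $Y$. Define $\tilde\Delta$ like $\Delta$, using them in place of $x_j,y_j$. By Step 1, $\tilde\Delta\ge0$.

Expand the products in $\Delta$. Passing to $\tilde\Delta$ can only decrease the negative terms. The positive terms $\sum_jx_j(T(X)+x_jT'(X))$ increase by
\[
uT(X)+\frac{2u(X-u)+u^2}{N}\,T'(X)\le C\,uT(X),\qquad C=1+\frac{2d}{N},
\]
and likewise for $\by$. By \eqref{e:base},
\begin{equation}\label{e:energy}
\sum_l\tilde\Delta_l\le C\,\big(J_1(\bx)+J_1(\by)\big).
\end{equation}
We claim that
\begin{equation}\label{e:link}
W\le\frac{\tilde\Delta}{2C}+B\,vT(Y),\qquad B=\Big(1+\frac{\sqrt d}{64}\Big)(16\sqrt d)^d .
\end{equation}
This is clear for $p=0$. For $p\ge1$ let $\rho=16d/\sqrt p\ge16$. From $u(v-u)\le v^2/4$ and $v\le Y$ we get
\[
W\le v\,(X^p+pYX^{p-1}/4).
\]
If $X\le\rho Y$, then $W\le\rho^p(1+\frac{p}{4\rho})vY^p\le BvY^p$, since $(16d/\sqrt p)^p$ increases on $[1,d]$. If $X>\rho Y$, then
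\[
W\le\Big(\frac1\rho+\frac{p}{4\rho^2}\Big)X^{p+1}\le\frac{p}{8d}X^{p+1}.
\]
In this case we also have, using $a^2-2ab\ge a^2/2-2b^2$,
\begin{align*}
\tilde\Delta&\ge(X-Y)(X^p-Y^p)+pX^{p-1}\sum_j(\tilde x_j^2-2\tilde x_j\tilde y_j)\\
&\ge\Big[\Big(1-\frac1\rho\Big)^2+\frac{p}{2N}-\frac{2p}{\rho^2}\Big]X^{p+1}
\ge\frac12\Big(1+\frac pN\Big)X^{p+1}\ge\frac{Cp}{4d}X^{p+1}.
\end{align*}
This proves \eqref{e:link}. Summing over links and using \eqref{e:base} and \eqref{e:energy} gives $J_1(\bx)\le(1+2B)J_1(\by)$. Finally, $1+2B\le(34\sqrt d)^d$.

\step{3) Affine latencies.}
Put $\omega=v-u$ and $S=\sum_j(x_j-y_j)$, so that $X-Y=S-\omega$. For $T=1$ we have $W=vT(Y)$ and $\Delta=0$. For $T(x)=x$ we have $W-vY=vS-\omega^2$ and $\Delta\ge\frac nNS^2-S\omega$. Maximizing over $\omega$ gives, for $\mu>0$,
\begin{equation}\label{e:aff}
W-\mu\Delta-vY\le vS-\Big(\frac{\mu n}{N}-\frac{\mu^2}{4}\Big)S^2 .
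\end{equation}
With $\mu=2n/N$, the right side is at most $(\frac N{2n})^2v^2\le(\frac N{2n})^2vY$. The affine bound now follows from \eqref{e:base}.

\step{4) Quadratic latencies.}
By \eqref{e:base}, it suffices to show that
\[
H:=W-\tfrac52\Delta-\tfrac32vT(Y)\le0 .
\]
This is clear for $T=1$. For $T(x)=x$ it follows from \eqref{e:aff}, whose right side is at most $4v^2/15$ when $\mu=5/2$.

Let $T(x)=x^2$, $s=X-Y$ and $\sigma=X+Y$. Then
\[
\Delta=(s+\omega)s\sigma-A,\qquad A=-2\sum_j(x_j-y_j)(x_jX-y_jY).
\]
Maximizing each term of $A$ over $x_j$, or over $y_j$, gives
\begin{equation}\label{e:A}
A\le\frac{s^2(Y-v)^2}{2X}\ \text{ if }X>0,\qquad A\le\frac{s^2(X-u)^2}{2Y}\ \text{ if }Y>0 .
\end{equation}

\emph{Case $X\ge Y$.} We may assume $X>0$. Use the first bound in \eqref{e:A}, write $W=vX^2+2X\omega(v-\omega)$, and maximize over $\omega\in\mathbb R$:
\[
H\le vX^2+\frac{(2Xv-\frac52s\sigma)^2}{8X}-\frac52s^2\sigma+\frac{5s^2(Y-v)^2}{4X}-\frac32vY^2 .
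\]
The right side is convex in $v\in[0,Y]$. Its values at $v=0$ and $v=Y$ are
\[
\frac{5s^2}{32X}\big(5\sigma^2+8Y^2-16\sigma X\big)
\qquad\text{and}\qquad
-\frac{Ys^2}{4}+s^2\sigma\Big(\frac{25\sigma}{32X}-\frac52\Big).
\]
Both are nonpositive, because $\sigma\le2X$ and $2Y^2\le\sigma X$.

\emph{Case $X<Y$.} By homogeneity take $Y=1$, and put $\tau=1-X\in(0,1]$. The second bound in \eqref{e:A} gives
\[
H\le vX^2+2Xu(v-u)+\tfrac52\tau(2-\tau)(v-u-\tau)+\tfrac54\tau^2(X-u)^2-\tfrac32v .
\]
The right side is affine in $v\in[0,1]$. At $v=0$ it is at most $-\frac52\tau^2+\frac54\tau^2<0$. At $v=1$, since $(X-u)^2\le X-u$, it is at most
\[
h(u)=X^2+2Xu(1-u)+\kappa(X-u)-\tfrac32,\qquad\kappa=5\tau-\tfrac54\tau^2 .
\]
If $\tau\ge1/3$, then $\kappa\ge55/36>2X$. Hence, for $u\ge0$,
\[
h(u)\le h(0)\le(1-\tau)\big(1+\tfrac{43}{12}\tau\big)-\tfrac32\le\tfrac{3025}{2064}-\tfrac32<0 .
\]
If $\tau\le1/3$, we maximize over all real $u$ and obtain
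\[
h(u)\le\frac{\tau^2}{8}\Big[-37+10\tau+\frac{25(1-\tau/4)^2}{1-\tau}\Big].
\]
The bracket increases with $\tau$. At $\tau=1/3$ it equals $-37+\frac{10}3+\frac{3025}{96}<0$.
\endpf

\subsection*{B. Proof of Proposition \ref{p:two}}
\Prf
The upper bound is in Lemma \ref{l:up}. Since $V(2,d)\ge1$ and $c$ may be decreased, it suffices to prove the lower bound for large $d$. Set
\[
\rho=\lfloor10^{-5}\sqrt d\rfloor,\qquad R=100\rho,\qquad\Lambda_k=2000^k,
\]
and let $M$ be the largest integer with $\Lambda_M\le\rho^d$. The network is acyclic and has three parts.
\begin{itemize}
\item \emph{Chain.} For $1\le k\le M$ there is a free link $(v_k,w_k)$, and a link $e_k=(w_k,v_{k-1})$ with latency $\Lambda_k(x/\rho)^d$. For $0\le k\le M$ there is a \emph{bypass} $(v_k,D)$ with latency $7\Lambda_k$. User 1 has source $v_M$ and demand $1$.
\item \emph{Ladders.} For $0\le k\le M$, ladder $k$ is a path $v_k,a_{k1},b_{k1},\dots,a_{kR},b_{kR}$. The link $L_{ki}=(a_{ki},b_{ki})$ has latency $(\Lambda_k/R)(x/d)^d$, and the other links of the path are free. Each $b_{ki}$ has a link to $D$ with latency $c_{ki}=6(R-i)\Lambda_k/R$.
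\item \emph{Feeders.} User 2 has source $s_2$ and demand $dR(M+1)$. For each pair $(k,i)$ there is a \emph{feeder} $(s_2,g_{ki})$ with latency $Hx$ and a free link $(g_{ki},a_{ki})$. There is also an \emph{overflow} link $(g_{ki},o_k)$ with latency $c_{ki}+1.1\,d\Lambda_k/R$. The node $o_k$ has free links to those of $w_{k-1},w_k,w_{k+1}$ that exist.
\end{itemize}
Let $z_{ki}$ be the flow on the overflow link. Write $K^i(l)$ for the marginal cost of user $i$ on $l$, and $\pi_i(v)$ for the distance from $v$ to $D$ in these lengths.

\step{1) Responsive profiles.}
The distances $\pi_2(g_{ki})$ are bounded independently of $H$, and a feeder with flow $x$ has marginal cost $2Hx$. We can thus fix $H$ so large that, in every responsive profile, the feeder flows differ by at most $0.01$. Each of them then lies within $0.01$ of $d$.

In every responsive profile,
\begin{equation}\label{e:K2}
K^2(L_{ki})\ge\frac{(d+1)\Lambda_k}{2R}>7\Lambda_k .
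\end{equation}
Indeed, if $z_{ki}>0$, comparing the two links out of $g_{ki}$ gives $K^2(L_{ki})\ge1.1\,d\Lambda_k/R$. If $z_{ki}=0$, user 2 sends at least $d-0.01$ over $L_{ki}$, so $K^2(L_{ki})\ge0.99(d+1)\Lambda_k/R$.

By \eqref{e:K2}, user 2 enters $a_{ki}$ only from $g_{ki}$, and $\pi_2(b_{ki})=c_{ki}$. His flow on $L_{ki}$ is therefore the feeder flow minus $z_{ki}$. If user 1 does not use $L_{ki}$, then $K^2(L_{ki})\le e^{0.01}(d+1)\Lambda_k/R<1.1\,d\Lambda_k/R$. Thus
\begin{equation}\label{e:noover}
z_{ki}=0\quad\text{whenever user 1 does not use }L_{ki}.
\end{equation}

\step{2) An altruistic equilibrium.}
Let user 1 follow the chain to $v_0$ and take the bypass there, and let user 2 play a best response. By \eqref{e:noover}, user 2 is not on the chain. For $\alpha=(\frac12,\frac12)$, the lengths \eqref{e:per} are proportional to $T_l+x_lT_l'$. In the latter lengths, the rest of user 1's route from $v_k$ has length
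\[
7+(d+1)\rho^{-d}\sum_{j=1}^k\Lambda_j\le7\Lambda_k .
\]
The bypass at $v_k$ has length $7\Lambda_k$, and $L_{k1}$ alone is longer by \eqref{e:K2}. So this profile is an $\alpha$-equilibrium. User 1 pays $7+\rho^{-d}\sum_{j=1}^M\Lambda_j\le9$.

\step{3) Selfish equilibria.}
Fix any selfish equilibrium. The load on $L_{ki}$ is at most $d+1.01$, so
\[
K^1(L_{ki})\le2e^{1.01}\Lambda_k/R<6\Lambda_k/R .
\]
Hence the flow $u_k$ that user 1 sends into ladder $k$ stays on it until $b_{kR}$. By \eqref{e:K2}, the latency of $L_{ki}$ is at least $\Lambda_k/(2R)$. The length of ladder $k$ for user 1 therefore lies in $[\Lambda_k/2,6\Lambda_k)$. In particular $\pi_1(v_k)<6\Lambda_k$, he uses no bypass, and his flow on $e_k$ is $f_k=\sum_{j<k}u_j$. If $X$ is the load on $e_k$ and $f_k>0$, then $K^1(e_k)<6\Lambda_k$, and
\begin{equation}\label{e:ratio}
X\le2\rho,\qquad\frac{K^2(e_k)}{K^1(e_k)}=\frac{X+d(X-f_k)}{X+df_k}.
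\end{equation}

\emph{Claim 1: if $f_k\ge1/4$, then $\pi_2(w_k)\le49\rho\Lambda_k$.}
The ratio in \eqref{e:ratio} is at most $X/f_k\le8\rho$. Using the bypass at $v_{k-1}$, we get $\pi_2(w_k)\le48\rho\Lambda_k+7\Lambda_{k-1}\le49\rho\Lambda_k$.

\emph{Claim 2: $u_k<1/4$ for all $k<M$.}
Suppose that $u_k\ge1/4$. Then $f_{k+1}\ge1/4$, and Claim 1 gives $\pi_2(o_k)\le\pi_2(w_{k+1})\le10^5\rho\Lambda_k$. If the link $(o_k,w_j)$ carries flow, the latency of $e_j$ is at most $\pi_2(o_k)$. Its load $X$ then satisfies $(X/\rho)^d\le2\cdot10^8\rho$, so $X\le2\rho$. It follows that $\sum_iz_{ki}\le6\rho$, and some $i$ has $z_{ki}\le0.06$. On this link $L_{ki}$, user 2 has flow at least $d-0.07$ and the load is at least $d+0.18$. Hence
\[
K^2(L_{ki})\ge\frac{d\Lambda_k}{R}\Big(1+\frac{0.18}{d}\Big)^{d-1}\ge1.17\,\frac{d\Lambda_k}{R}.
\]
Since he uses $(g_{ki},a_{ki})$, we also have $K^2(L_{ki})\le1.1\,d\Lambda_k/R+\pi_2(o_k)$. Together these give $0.07d\le10^7\rho^2\le10^{-3}d$, which is false.

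\emph{Claim 3: $u_M>0$.}
Let $h$ be the largest index with $u_h>0$, and suppose that $h<M$. By Claim 2, $h\ge4$ and $f_h\ge f_{h-1}>1/2$. User 1 uses both ladder $h$ and $e_h$, so
\[
K^1(e_h)=\pi_1(v_h)-\pi_1(v_{h-1})\ge\Lambda_h/2-6\Lambda_{h-1}\ge\Lambda_h/4 .
\]
The load $X$ on $e_h$ thus satisfies $(X/\rho)^d\ge1/(4d+4)$, whence $\rho/2\le X\le2\rho\le d$. The ratio in \eqref{e:ratio} is then at least $(X-1)/2\ge\rho/8$. Consequently
\[
\pi_2(w_h)\ge\rho\Lambda_h/32>49\rho\Lambda_{h-1}\ge\pi_2(w_{h-1}),
\]
where the last step is Claim 1.

Since $X>1$, user 2 uses a route through $e_h$. This route reaches the chain from some $o_k$ with $k\ge h-1$, and $k\le h$ by \eqref{e:noover}. In both cases $o_k$ has a free link to $w_{h-1}$. Used routes are shortest, so $\pi_2(w_h)\le\pi_2(o_k)\le\pi_2(w_{h-1})$. This is a contradiction.

\step{4) Computation of the VoU.}
By Claim 3, every selfish equilibrium satisfies
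\[
J_1\ge\frac{\pi_1(v_M)}{d+1}\ge\frac{\Lambda_M}{2(d+1)}\ge\frac{\rho^d}{4000(d+1)} .
\]
With Step 2 this gives $VoU\ge\rho^d/(36000(d+1))$, which is at least $(10^{-6}\sqrt d)^d$ for large $d$.
\endpf

\subsection*{C. Proof of Proposition \ref{p:main}}
\Prf
Lemma \ref{l:up} covers the case $(n-2)(d-3)\le4$. Let $m=n-2$ and assume $m(d-3)>4$, so that $N\ge2$ and $d\ge4$. The indices $i,j$ range over followers.

\step{1) The network.}
The nodes are $D,s_1,g,h$, together with $s_j,p_j,q_j$ for each follower $j$. The demands are $r^1=\varepsilon\delta$ and $r^j=2$. The links are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ll}
link & latency & link & latency\\\hline
$A_j=(s_j,p_j)$, $B_j=(q_j,D)$ & $x^d/d$ & $F_j=(p_j,h)$ & $x/2$\\
$I_j=(p_j,q_j)$ & $0$ & $E=(s_1,g)$ & $wx$\\
$C_j=(s_j,q_j)$ & $1+c_1\delta$ & $G=(g,D)$ & $\theta(N+\frac\beta2)\delta+\gamma x$\\
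$O_j=(p_j,s_1)$ & $1+c_2\delta+x^d/\delta$ & $G'=(g,h)$ & $\kappa x$\\
$S_{ij}=(s_i,s_j)$, $i\ne j$ & $2-\frac1d+c_1\delta+\frac k2x+x^d/\delta$ & $H=(h,D)$ & $\theta\delta x$
\end{tabular}
\end{center}

We now choose the constants. For $z=(z_{ij})_{i\ne j}$, write $o_i=\sum_jz_{ij}$ and $\iota_j=\sum_iz_{ij}$. Let $\bar z$ be the constant vector with the same mean as $z$. Consider the form
\[
Q_0(z)=\sum_j\Big[\frac{d+1}{2}(o_j-\iota_j)^2+\frac{d-3}{2}\Big(m\sum_iz_{ij}^2-\iota_j^2\Big)\Big].
\]
It is nonnegative by Cauchy--Schwarz. If it vanishes, then $z_{ij}$ depends only on $j$, and the equations $o_j=\iota_j$ force $z$ to be constant. Its kernel is thus the set of constant vectors. Hence $Q_0(z)\ge\nu_0|z-\bar z|^2$ for some $\nu_0>0$ that depends only on $n$ and $d$.

For $w_0>0$, define $\nu$ and $k$ by
\begin{equation}\label{e:nu}
\frac m\nu=\frac2{d+1}+4+\frac4{nw_0},\qquad k=\frac{m(d-3)}2-2-\nu .
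\end{equation}
Fix $w_0$ so small that $\nu<\nu_0$ and $k>0$. This is possible because $m(d-3)>4$. Next fix $\varepsilon\in(0,1)$ and put
\[
\theta=\varepsilon w_0,\qquad\gamma=\frac{\beta\theta}{10},\qquad\eta=\frac{\gamma\varepsilon N}{n},\qquad w=w_0+\eta-\gamma,\qquad\kappa=\frac{\gamma^2}{\eta},
\]
\[
c_1=\theta n-\frac1N,\qquad c_2=c_1-(w+\gamma)\frac nN-w\varepsilon-\theta\Big(N+\frac\beta2\Big).
\]
These choices give
\begin{equation}\label{e:par}
w\ge0.9w_0,\qquad w+\gamma\le1.1w_0,\qquad\kappa\varepsilon\le\tfrac32\gamma,\qquad w':=w+\frac{\gamma\kappa}{\gamma+\kappa}>w_0 .
\end{equation}
The parameter $\delta>0$ is chosen last, and implied constants may depend on all the other parameters. For small $\delta$ every latency lies in $\Pd$.

User 1 has two routes, $EG$ and $EG'H$. Let $\xi\delta$ be his flow on $G$, where $0\le\xi\le\varepsilon$. All estimates below are uniform in $\xi$.

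\step{2) Localization of responsive profiles.}
Call the links $O_j$ and $S_{ij}$ \emph{guarded}. Only followers can use them. Follower $j$ always has the route $C_jB_j$, whose marginal cost is bounded as $\delta\to0$. In a responsive profile, the load on each guarded link is therefore $O(\delta^{1/d})$.

Take any limit point of responsive profiles as $\delta\to0$. In it, follower $j$ uses only the routes $C_jB_j$, $A_jF_jH$ and $A_jI_jB_j$. His optimality conditions among these three routes pass to the limit. So his limit flow minimizes
\begin{equation}\label{e:local}
\frac{x_{A_j}^{d+1}+x_{B_j}^{d+1}}{d}+x_{C_j}+\frac{x_{F_j}^2}{2}
\end{equation}
over flows of value $2$ on these routes. One unit on each of the first two routes gives marginal costs $2+\frac1d$, $2+\frac1d$ and $2+\frac2d$, and is therefore optimal. It is the only optimum, since \eqref{e:local} is strictly convex in $(x_{A_j},x_{B_j})$ and these two loads determine the flow. Call this the \emph{base} flow. By compactness, responsive profiles converge to it uniformly.

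At the base flow with $\delta=0$, omit the nonnegative terms arising from $x^d/\delta$. For follower $i$, the link $S_{ij}$ then has length $2-\frac1d$. The continuation $A_jI_jB_j$ has length $\frac2d$, and every other continuation from $s_j$ has length at least $\frac1d+\frac12>\frac2d$. Compare these routes, and the route $A_iI_iB_i$, with $C_iB_i$. For small $\delta$, a responsive profile can use only the following routes, whose flows we denote as shown:
\[
\begin{array}{ccccc}
C_jB_j & A_jF_jH & A_jO_jEG & A_jO_jEG'H & S_{ij}A_jI_jB_j\\
1+b_j & 1+f_j & t_j & t'_j & z_{ij}.
\end{array}
\]
Put $v=(b,f,t,t',z)$, $\sigma=t+t'$ and $a=f+\sigma$. The demand constraints say that $v$ lies in the subspace
\[
U=\{v:\ a_j+b_j+o_j=0\text{ for all }j\}.
\]

\step{3) Linearization.}
For a vector $u$ indexed by followers, let $\hat u_j=u_j+\sum_iu_i$ and $q(u)=u\cdot\hat u=|u|^2+(\sum_ju_j)^2$. The vector of marginal costs of the routes above is
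\begin{equation}\label{e:Phi}
\Phi(v)=\Big(2+\frac1d\Big)\mathbf 1+Lv+\delta\,\ell(\xi)+\mathcal R(v,\delta,\xi)+\nabla\Psi(v).
\end{equation}
Here $\Psi=\delta^{-1}(\sum_j\sigma_j^{d+1}+\sum_{i\ne j}z_{ij}^{d+1})$ is convex on the feasible set. The remainder $\mathcal R$ is a polynomial whose terms all have degree at least two in $(v,\delta)$. The components of the affine part $Lv+\delta\,\ell(\xi)$ are
\begin{equation}\label{e:lin}
\begin{aligned}
b_j:&\quad(d+1)b_j+d\iota_j+\delta c_1,\\
f_j:&\quad(d+1)a_j+d\iota_j+f_j+\delta\theta n,\\
t_j:&\quad(d+1)a_j+d\iota_j+w\hat\sigma_j+\gamma\hat t_j+\delta\big[c_2+w\varepsilon+\gamma\xi+\theta(N+\tfrac\beta2)\big],\\
t'_j:&\quad(d+1)a_j+d\iota_j+w\hat\sigma_j+\kappa\hat t'_j+\delta\big[c_2+w\varepsilon+\kappa(\varepsilon-\xi)+\theta n\big],\\
z_{ij}:&\quad a_j+b_j+2\iota_j+(2+k)z_{ij}+\delta c_1 .
\end{aligned}
\end{equation}
To check this, note that $A_j$ has load $1+a_j+\iota_j$. To first order, its marginal cost changes by $(d+1)a_j+d\iota_j$ for its owner, and by $a_j+\iota_j+z_{ij}$ for visitor $i$. The same holds on $B_j$ with $b_j$ in place of $a_j$. The other latencies are affine, apart from the terms collected in $\Psi$.

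\step{4) The form $v\cdot Lv$ is positive definite on $U$.}
Put $y=a-b$. On $U$ we have $o=-(a+b)=y-2f-2\sigma$. From \eqref{e:nu} and \eqref{e:lin},
\[
v\cdot Lv=Q_0(z)-\nu|z|^2+P,\qquad
P=\frac{d+1}{2}|y|^2+|f|^2+w\,q(\sigma)+\gamma\,q(t)+\kappa\,q(t').
\]
Let $\bar o,\bar y,\bar f,\bar\sigma$ denote means over the followers. Since $q$ is a squared Euclidean norm,
\[
w\,q(\sigma)+\gamma\,q(t)+\kappa\,q(t')\ge w'q(\sigma)\ge Nn\,w'\bar\sigma^2 .
\]
Hence $P/N\ge\frac{d+1}2\bar y^2+\bar f^2+nw'\bar\sigma^2$. By Cauchy--Schwarz,
\[
\nu|\bar z|^2=\frac{\nu N}{m}(\bar y-2\bar f-2\bar\sigma)^2\le\vartheta P,\qquad
\vartheta=\frac\nu m\Big(\frac2{d+1}+4+\frac4{nw'}\Big).
\]
We have $\vartheta<1$ by \eqref{e:nu} and \eqref{e:par}. Thus
\[
v\cdot Lv\ge(\nu_0-\nu)|z-\bar z|^2+(1-\vartheta)P .
\]
If the right side vanishes, then $y=f=t=t'=0$. This gives $b=o=0$, and then $z=\bar z=0$.

\step{5) The followers' response.}
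We define two vectors in $U$, each with the same entries for all followers. The vector $v^0$ has $t=1/N$, $f=-1/N$ and $b=t'=z=0$. The vector $v^1$ has
\[
t=-\frac1N,\qquad t'=0,\qquad f=nw_0t,\qquad y=-\frac f{d+1},\qquad b=a-y,\qquad z_{ij}=\frac om,
\]
where $o=y-2f-2t=-mf/(2\nu)>0$ by \eqref{e:nu}.

By the choice of $c_1$ and $c_2$, the $b$, $f$, $t$ and $z$ lines of \eqref{e:lin} all equal $\delta c_1$ at $v=\delta v^0$ and $\xi=0$. For $v^1$ we have $\iota=o$ and $b=-(o+y)/2$. With $\lambda=\frac{d-1}2o+\frac f2$, the corresponding components of $Lv^1$ are
\begin{align*}
b:&\quad(d+1)b+do=\lambda, & f:&\quad\lambda+(d+1)y+f=\lambda,\\
t:&\quad\lambda-f+n(w_0+\eta)t=\lambda-\gamma\varepsilon, & z:&\quad\Big(\frac{d-1}2-\frac\nu m\Big)o=\lambda .
\end{align*}
So these four lines of \eqref{e:lin} have a common value at
\[
v^\xi=\delta\Big(v^0+\frac\xi\varepsilon v^1\Big).
\]
The $t'$ line exceeds that value by
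\[
\delta\Big[\kappa(\varepsilon-\xi)+\theta\Big(1-\frac\beta2\Big)-\gamma\xi-\frac{\gamma n}{N}\Big(1-\frac\xi\varepsilon\Big)\Big]\ge\delta\Big(\frac\theta2-3\gamma\Big)>0 .
\]
The point $v^\xi$ has $t_j=\delta(1-\xi/\varepsilon)/N\ge0$, $t'=0$ and $z\ge0$, so it is feasible for small $\delta$. At this point $\mathcal R$ and $\nabla\Psi$ are $O(\delta^2)$. Therefore, for every feasible $v$,
\begin{equation}\label{e:approx}
\Phi(v^\xi)\cdot(v-v^\xi)\ge-O(\delta^2)\,|v-v^\xi| .
\end{equation}

The Jacobian of $\mathcal R$ in $v$ is $O(|v|+\delta)$, and $\nabla\Psi$ is monotone on the feasible set. By Step 4 there are a ball around $0$ and a number $\chi>0$, both independent of small $\delta$, such that
\[
(\Phi(v)-\Phi(\tilde v))\cdot(v-\tilde v)\ge\chi|v-\tilde v|^2
\]
for all feasible $v,\tilde v$ in the ball. By Step 2, every responsive profile lies in this ball when $\delta$ is small. It also satisfies $\Phi(v)\cdot(\tilde v-v)\ge0$ for all feasible $\tilde v$. Hence there is at most one responsive profile for each $\xi$. Taking $\tilde v=v^\xi$ and using \eqref{e:approx}, we find that it satisfies $v=v^\xi+O(\delta^2)$. In particular,
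\begin{equation}\label{e:loads}
x_E=\delta\Big(1-\frac\xi\varepsilon+\varepsilon\Big)+O(\delta^2),\qquad
x_G=\delta\Big(1-\frac\xi\varepsilon+\xi\Big)+O(\delta^2),\qquad
x_H^j=1+O(\delta).
\end{equation}

\step{6) The choice of user 1.}
Both of his routes contain $E$, so we compare $G$ with $G'H$ at a responsive profile.

Suppose he is selfish. By \eqref{e:par} and \eqref{e:loads}, his marginal cost on $G'H$ is
\[
\delta\,[2\kappa(\varepsilon-\xi)+\theta N+O(\delta)]\le\delta\,[\theta N+0.3\beta\theta+O(\delta)].
\]
On $G$ it is at least $\delta[\theta N+0.5\beta\theta]$. So $\xi=0$ at every selfish equilibrium.

Now suppose that $\alpha_1\le1-\beta$. By \eqref{e:loads}, $x_G\le\delta+O(\delta^2)$. The length \eqref{e:per} of $G$ is then at most
\[
\alpha_1\theta(N+\tfrac\beta2)\delta+2\gamma x_G\le\delta\,[\alpha_1\theta N+0.7\beta\theta+O(\delta)].
\]
The length of $H$ alone is $\delta[\alpha_1\theta N+(1-\alpha_1)\theta+O(\delta)]$. This is larger for small $\delta$, uniformly in such $\alpha$. So $\xi=\varepsilon$ at every $\alpha$-equilibrium.

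Equilibria exist, and $\xi$ determines the responsive profile. This proves assertion 1.

\step{7) Computation of the VoU and the PoA.}
By \eqref{e:par} and \eqref{e:loads}, for small $\delta$,
\begin{align*}
J_1(\bx)&\ge\varepsilon\delta\cdot wx_E\ge0.9\,w_0\,\varepsilon\delta^2,\\
0<J_1(\by)&=\varepsilon\delta^2\big[(w+\gamma)\varepsilon+\theta(N+\tfrac\beta2)+O(\delta)\big]\le(n+1)\,w_0\,\varepsilon^2\delta^2 .
\end{align*}
The choice $\varepsilon=0.9/((n+1)Z)$ gives assertion 2.

As $\delta\to0$, the total cost of $\bx$ tends to $N(\frac2d+\frac32)$, which is $N$ times the minimum of \eqref{e:local}. A socially optimal profile has bounded cost, so its loads on guarded links also tend to zero. Passing to a limit point, its cost is at least $N$ times the same minimum, up to $o(1)$. Hence $PoA\to1$, which gives assertion 3.
\endpf

\subsection*{D. Proof of Proposition \ref{p:exact}}
\Prf
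By Lemma \ref{l:up}, only lower bounds are needed. Fix $\lambda\in(1,1+d)$ and consider the following LB network. User 1 has demand $1$ and local latency $x^d$. Each follower $j$ has demand $R$ and local latency $x/(2R)$. The cross links $(s_j,s_1)$ are free, the cross link $(s_1,s_2)$ has latency $\lambda-\frac12$, and the others are omitted.

\step{1) An altruistic equilibrium.}
Let every user take his local link. A follower has marginal cost $1$ there, $1$ through $l_1$, and $\lambda$ on any other route. The profile is thus responsive. User 1 imposes no cost on the others, so it is an $\alpha$-equilibrium whenever $\alpha_1=0$. User 1 pays $1$.

\step{2) Selfish equilibria.}
Let $R\to\infty$. The followers' marginal costs on their local links stay bounded, and hence so do their flows on $l_1$. The latency of $l_2$ is then at least $\frac12-O(1/R)$. A follower $j\ge3$ has marginal cost at most $1<\lambda$ on $l_j$, so he does not use $l_2$ when $R$ is large. It follows that each follower's marginal cost on his local link tends to $1$. The latency and the marginal cost of user 1's indirect route both tend to $\lambda$.

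Take any limit point of the equilibrium flows on $l_1$. Write $u$ for the flow of user 1, $z_j$ for that of follower $j$, and $X$ for their sum. Then $X^d+dz_jX^{d-1}\ge1$, with equality if $z_j>0$. If $X>1$, all $z_j$ would vanish and $X=u\le1$. So $X\le1$, equality holds for every $j$, and the $z_j$ are equal.

For user 1, the case $u=0$ would require $X^d\ge\lambda$, and the case $u=1$ would require $1+d\le\lambda$. Both are impossible. Hence
\[
X^d+\frac{d(X-u)}{N}X^{d-1}=1,\qquad X^d+duX^{d-1}=\lambda .
\]
His limiting cost is $uX^d+(1-u)\lambda=X^d+du(1-u)X^{d-1}$.

\step{3) Computation of the VoU.}
For $d=1$, take $\lambda=\frac32+\frac1{2n^2}$. The two equations give $u=\frac{n+1}{2n}$ and $X=\frac{N+u}{n}$. The limiting cost is
\[
1+(1-u)\Big(u-\frac1n\Big)=1+\frac{(n-1)^2}{4n^2}.
\]
For $d=2$, take $\lambda=2$ and then let $n\to\infty$. The equations force $X\to1$ and $u\to\frac12$, so the limiting cost tends to $\frac32$. These limits hold for every choice of selfish equilibria, and the altruistic cost in Step 1 is $1$. Both lower bounds follow.
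\endpf

\end{document}
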